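# Sharp Convergence Rates for Quadratic Subproblem Schemes on Bounded Convex Sets without a Uniform Operator Bound

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A convex functional $f$ with Lipschitz continuous derivative is minimized over a bounded convex subset $\Omega$ of a Banach space. Directions come from quadratic subproblems with nonnegative operators $M_n$, and step lengths from Goldstein's rule. For uniformly bounded $M_n$, Hughes proved that $r_n=f(x_n)-\inf_\Omega f=O(n^{-1/3})$.

The uniform bound is removed here. For arbitrary bounds $\|M_n\|\le K_n$, the worst value of $r_N$ over normalized problems is of exact order $\min\{1,\varepsilon_N\}$, where $\varepsilon_N^3\sum_{n<N}(K_n+\varepsilon_N)^{-2}=1$. Such bounds guarantee $r_n\to0$ if and only if $\sum(1+K_n)^{-2}=\infty$.

When $f$ is convex with Lipschitz continuous derivative on the whole space, the estimate $O(n^{-1/3})$ is also proved for the unmodified BFGS update, with no hypothesis on the operators it generates. Examples on polytopes, whose dimension grows with the iteration count, show that the exponent $1/3$ is exact for BFGS started from the identity. Its worst case is thus slower than the $O(n^{-1})$ known for unconstrained BFGS. In Hilbert space, with the same start, Powell's damping restores $O(n^{-1})$.

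## 1. Introduction

Let $\Omega$ be a nonempty bounded convex subset of a real Banach space $X$, and let $f$ be a Fréchet differentiable functional. The problem

$$\min_{x\in\Omega}f(x)\tag{P}$$

is to be solved by the general scheme (GS)

$$x_{n+1}=x_n+\omega_n(\hat x_n-x_n),\qquad \omega_n\in[0,1],\tag{1.1a}$$

$$\hat x_n\in\arg\min_{w\in\Omega}\left\{\langle f'(x_n),w-x_n\rangle+\tfrac12\langle M_n(w-x_n),w-x_n\rangle\right\}.\tag{1.1b}$$

Here $x_0\in\Omega$, each $M_n:X\to X^*$ is a nonnegative bounded linear operator, and $\omega_n$ obeys Goldstein's rule. Among the members of this family are:

A. The conditional gradient method, with $M_n=0$.

B. Relaxed gradient projection in Hilbert space, with $M_n$ a positive multiple of $I$.

C. The constrained BFGS method, in which $M_{n+1}$ is computed from $M_n$ by the secant formula (4.1).

Suppose that $f$ is convex and $f'$ is Lipschitz continuous, and put $r_n=f(x_n)-\inf_\Omega f$. The basic theorem of Hughes [1, Theorem 2.1] gives $r_n=O(n^{-1/3})$ under the hypothesis

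$$\sup_n\|M_n\|<\infty.\tag{1.2}$$

Under further conditions on the operators, which methods A and B satisfy, he obtained $O(n^{-1})$. His thesis does not decide whether the exponent $1/3$ is exact or how far (1.2) can be relaxed. It also leaves method C uncovered, since there (1.2) is not known in advance.

Later $O(n^{-1})$ estimates for (1.1), such as those of Bonettini, Loris, Porta and Prato [2] and Lee and Wright [3], retain (1.2) and use uniformly strongly convex subproblems. Unbounded operators have been treated for trust region methods. Powell [4] and Toint [5] proved convergence when $\sum_n(1+\max_{j\le n}\|M_j\|)^{-1}=\infty$, and Leconte and Orban [6] gave complexity bounds. The threshold for (1.1) turns out to be different.

For unconstrained convex problems, Powell [7] proved convergence of BFGS with Wolfe steps. Using the potential of Byrd and Nocedal [8], Ding, Jin, Yang and Zhou [9] recently obtained $r_n=O(n^{-1})$ when the initial level set is bounded. These arguments use Wolfe's curvature condition, which may be impossible to satisfy when a step ends on the boundary of $\Omega$.

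In Section 2 Hughes's theorem is extended to arbitrary nonnegative operators. Only the action of $M_n$ on the computed direction enters the estimate, and an average bound on that action suffices. Under (1.2), the rate improves to $o(n^{-1/3})$ on each fixed problem with compact $\Omega$.

In Section 3 the estimate is shown to be exact, up to constant factors, for every sequence of bounds $\|M_n\|\le K_n$ and every iteration count. In particular, $1/3$ is the best uniform exponent under (1.2).

Sections 4 and 5 treat method C for functionals that are convex with Lipschitz continuous derivative on all of $X$. Its worst-case rate, taken over all dimensions, is exactly $n^{-1/3}$. The upper bound holds in every Banach space and for every nonnegative $M_0$. The lower bound holds on Euclidean polytopes with $M_0=I$, even with exact line minimization. For comparison, Powell's damped update [10] is shown to give $O(n^{-1})$ in Hilbert space when $M_0$ is a positive multiple of $I$.

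As in [1], the subproblems are assumed to have solutions. The operators are taken to be symmetric, since only their symmetric parts enter (1.1b).

## 2. General Convergence Results

Throughout, $D>0$ bounds the diameter of $\Omega$, and $L>0$ is a Lipschitz constant for $f'$ on $\Omega$. Write

$$g_n=f'(x_n),\qquad d_n=\hat x_n-x_n,\qquad \Delta_n=-\langle g_n,d_n\rangle,\qquad q_n=\langle M_nd_n,d_n\rangle .$$

Fix $\delta\in(0,\frac12)$. When $\Delta_n>0$, let

$$\Gamma_n(\omega)=\frac{f(x_n)-f(x_n+\omega d_n)}{\omega\Delta_n}.$$

Goldstein's rule takes $\omega_n=1$ if $\Gamma_n(1)\ge\delta$. Otherwise it takes any $\omega_n\in(0,1)$ with $\delta\le\Gamma_n(\omega_n)\le1-\delta$. When $\Delta_n=0$ it takes $\omega_n=0$.

The role of $\|M_n\|$ will be played by

$$\kappa_n(z)=\langle M_nd_n,z-x_n\rangle^2/q_n,\qquad z\in\Omega .$$

If $q_n=0$, then $M_nd_n=0$ and $\kappa_n(z)$ is defined to be zero. The Cauchy–Schwarz inequality gives

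$$\kappa_n(z)\le\|M_n\|\,\|z-x_n\|^2\le\|M_n\|D^2.\tag{2.1}$$

**Lemma 2.1.** For every $n$ and every $z\in\Omega$, one has $0\le q_n\le\Delta_n$ and

$$\langle g_n,x_n-z\rangle\le\Delta_n+\sqrt{\kappa_n(z)\Delta_n}.\tag{2.2}$$

If $0<\rho\le\langle g_n,x_n-z\rangle$, then

$$\Delta_n\ge\frac{\rho^2}{\kappa_n(z)+2\rho}.\tag{2.3}$$

Moreover,

$$f(x_n)-f(x_{n+1})\ge\delta\omega_n\Delta_n\ge\delta\min\left\{\Delta_n,\frac{2\delta\Delta_n^2}{LD^2}\right\}.\tag{2.4}$$

*Proof.* The optimality condition for (1.1b) is $\langle g_n+M_nd_n,z-\hat x_n\rangle\ge0$, that is,

$$\langle g_n,x_n-z\rangle\le\Delta_n-q_n+\langle M_nd_n,z-x_n\rangle .$$

The choice $z=x_n$ gives $q_n\le\Delta_n$, and (2.2) follows. Inequality (2.3) is immediate if $\Delta_n\ge\rho$. Otherwise (2.2) gives $(\rho-\Delta_n)^2\le\kappa_n(z)\Delta_n$, which implies (2.3).

The first inequality in (2.4) is part of Goldstein's rule. If $0<\omega_n<1$, Lipschitz continuity yields

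$$1-\delta\ge\Gamma_n(\omega_n)\ge1-\frac{L\omega_nD^2}{2\Delta_n},$$

and this proves the second. QED

Inequality (2.4) is line (2.25) of [1], and (2.3) is a directional version of [1, Lemma 2.2].

**Theorem 2.1.** Let $\Omega$ be bounded and convex, let $f'$ be Lipschitz continuous on $\Omega$, and let the operators in the (GS) be arbitrary nonnegative operators. Put $A=\max\{r_0,LD^2\}$.

(i) The numbers $G_n=\sup_{z\in\Omega}\langle g_n,x_n-z\rangle$ satisfy $\sum_nG_n^4(1+\|M_n\|)^{-2}<\infty$.

(ii) If $f$ is convex and $r_N>0$, then

$$r_N^3\sum_{n<N}\frac1{(D^2\|M_n\|+2r_N)^2}\le\frac A{2\delta^2}.\tag{2.5}$$

(iii) Let $f$ be convex and take the same value $\ell$ at points $z_0,\dots,z_{N-1}\in\Omega$. If $\frac1N\sum_{n<N}\kappa_n(z_n)\le\bar\kappa$, then

$$f(x_N)-\ell\le\max\left\{\left(\frac{2A\bar\kappa^2}{\delta^2N}\right)^{1/3},\ \frac{8A}{\delta^2N}\right\}.\tag{2.6}$$

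*Proof.* The derivative is bounded on $\Omega$, so $f$ is bounded below there. Hence (2.4) gives $\sum\Delta_n^2<\infty$. By (2.1) and (2.2),

$$G_n\le\Delta_n^{1/2}\left(\Delta_n^{1/2}+D\|M_n\|^{1/2}\right),$$

and (i) follows.

Now let $f$, $z_n$ and $\ell$ be as in (iii). Put $\rho_n=f(x_n)-\ell$ and $\kappa_n=\kappa_n(z_n)$, and assume $\rho_N>0$. For $n<N$ one has $\rho_N\le\rho_n\le r_0$, and convexity gives $\rho_n\le\langle g_n,x_n-z_n\rangle$. Thus (2.3) applies with $\rho=\rho_n$. Its right side is at most $A/2$, so (2.4) yields

$$\rho_n-\rho_{n+1}\ge\frac{2\delta^2}A\,\frac{\rho_n^4}{(\kappa_n+2\rho_n)^2}.$$

Since $\rho/(\kappa_n+2\rho)$ is nondecreasing in $\rho$,

$$\frac1{\rho_{n+1}}-\frac1{\rho_n}\ge\frac{\rho_n-\rho_{n+1}}{\rho_n^2}\ge\frac{2\delta^2}A\,\frac{\rho_N^2}{(\kappa_n+2\rho_N)^2}.$$

Summation gives

$$\rho_N^3\sum_{n<N}(\kappa_n+2\rho_N)^{-2}\le\frac A{2\delta^2}.\tag{2.7}$$

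For (ii), take all $z_n$ equal to one point $z$, use (2.1), and let $f(z)\to\inf_\Omega f$. For (iii), apply Jensen's inequality in (2.7) to obtain

$$N\rho_N^3\le\frac A{2\delta^2}(\bar\kappa+2\rho_N)^2\le\frac{2A}{\delta^2}\max\{\bar\kappa^2,4\rho_N^2\}.$$

QED

**Corollary 2.1.** Let the hypotheses of Theorem 2.1 hold with $f$ convex.

(a) If $\sum(1+\|M_n\|)^{-2}=\infty$, then $r_n\to0$.

(b) If $\|M_n\|=O(n^\beta)$ with $-1\le\beta<\frac12$, then $r_n=O(n^{-(1-2\beta)/3})$.

(c) If (1.2) holds and $\Omega$ is compact, then $r_n=o(n^{-1/3})$.

*Proof.* The sequence $\{r_n\}$ is nonincreasing, and in case (a) a positive limit would contradict (2.5). For (b), retain only the terms with $n\ge N/2$ in (2.5). This gives $Nr_N^3=O(N^{2\beta}+r_N^2)$.

For (c), let $z_n$ be a minimizer nearest to $x_n$. Compactness and (a) give $\|z_n-x_n\|\to0$. By (2.1) the averages of $\kappa_n(z_n)$ tend to zero, and (2.6) applies. QED

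**Remark 2.1.** Hughes's rate is the case $\beta=0$ of (b). Under (1.2), Theorem 2.1(i) gives $G_n\to0$, which recovers his conclusion that limit points are extremals. The case $\beta=-1$ shows that dividing a bounded operator sequence by $n+1$ produces the rate $O(n^{-1})$, whatever its condition numbers.

## 3. The Exact Worst Case for Prescribed Operator Bounds

Given numbers $K_n\ge0$ and $N\ge1$, define

$$\Phi_N(\varepsilon)=\varepsilon^3\sum_{n<N}(K_n+\varepsilon)^{-2},\qquad\varepsilon>0 .$$

The quotient $\Phi_N(\varepsilon)/\varepsilon$ is positive, nondecreasing and at most $N$. Hence $\Phi_N(\varepsilon)=1$ has a unique root $\varepsilon_N$.

Let $W_N$ be the supremum of $r_N$ over all runs of the (GS) with $\|M_n\|\le K_n$, on all convex problems normalized by $L=1$, $D=3$ and $r_0\le1$.

**Theorem 3.1.** For every sequence $\{K_n\}$ and every $N\ge1$,

$$\frac\delta{48}\min\{1,\varepsilon_N\}\le W_N\le\frac{365}{\delta^2}\min\{1,\varepsilon_N\}.\tag{3.1}$$

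The lower bound is realized by a quadratic on a rectangle in $\mathbb R^2$. If $\sum(1+K_n)^{-2}<\infty$, there is a run on such a problem with $\|M_n\|\le K_n$ and $\inf_nr_n>0$.

*Proof.* Inequality (2.5) with $A=9$ gives $\Phi_N(r_N)\le365/\delta^2$. Monotonicity of $\Phi_N(\varepsilon)/\varepsilon$ then gives $r_N\le365\varepsilon_N/\delta^2$. Also $r_N\le1$, so the upper bound holds.

For the lower bound, take $0<\varepsilon\le1$ and

$$f(\xi,\zeta)=\varepsilon\xi+\tfrac12\zeta^2,\qquad\Omega=[0,1]\times[-1,1],\qquad x_0=(1,0),\qquad M_n=\operatorname{diag}(K_n,0).$$

At $x_n=(\xi_n,\zeta_n)$ a solution of (1.1b) is

$$\hat x_n=(\xi_n-\alpha_n,\,-\operatorname{sgn}\zeta_n),\qquad\alpha_n=\min\{\xi_n,\varepsilon/K_n\}\le\frac{2\varepsilon}{K_n+\varepsilon},$$

where $\operatorname{sgn}0=1$ and $\varepsilon/0=\infty$. With $l_n=1+|\zeta_n|$,

$$\Delta_n=\varepsilon\alpha_n+|\zeta_n|l_n,\qquad\Gamma_n(\omega)=1-\frac{\omega l_n^2}{2\Delta_n}.$$

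Every Goldstein step therefore satisfies

$$\omega_n\le\omega_nl_n\le2(1-\delta)(\varepsilon\alpha_n+|\zeta_n|).\tag{3.2}$$

Now $|\zeta_{n+1}|=\big||\zeta_n|-\omega_nl_n\big|$. If $\omega_nl_n\le|\zeta_n|$, then $\omega_n<1$ and the rule gives $\omega_nl_n\ge2\delta|\zeta_n|$. Otherwise use (3.2). In both cases

$$|\zeta_{n+1}|\le(1-2\delta)|\zeta_n|+2\varepsilon\alpha_n .$$

Since $\zeta_0=0$, Minkowski's inequality gives $\sum_{n<N}\zeta_n^2\le(\varepsilon/\delta)^2\sum_{n<N}\alpha_n^2$. By (3.2) and the Cauchy–Schwarz inequality,

$$1-\xi_N=\sum_{n<N}\omega_n\alpha_n\le\frac{3\varepsilon}\delta\sum_{n<N}\alpha_n^2\le\frac{12}\delta\Phi_N(\varepsilon).$$

Thus $r_N\ge\varepsilon/2$ whenever $\Phi_N(\varepsilon)\le\delta/24$. The choice $\varepsilon=\frac\delta{24}\min\{1,\varepsilon_N\}$ proves (3.1).

Finally, if $S=\sum(1+K_n)^{-2}<\infty$, then $\Phi_N(\varepsilon)\le\varepsilon S$ for every $N$. The single choice $\varepsilon=\min\{1,\delta/(24S)\}$ then works for all $N$. QED

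**Remark 3.1.** For $K_n=(n+1)^\beta$ with $-1\le\beta<\frac12$, one has $\Phi_N(\varepsilon)\le C_\beta\varepsilon^3N^{1-2\beta}$. Every exponent in Corollary 2.1(b) is therefore exact as a uniform bound. The example depends on $N$, so there is no conflict with Corollary 2.1(c). Its zigzag mechanism is the classical one for the conditional gradient method [11].

## 4. Convergence Rates for the BFGS Method

In this section $f$ is convex on $X$, and $L$ is a Lipschitz constant for $f'$ on $X$. Put $s_n=x_{n+1}-x_n$ and $y_n=g_{n+1}-g_n$. The BFGS update is

$$M_{n+1}=M_n-\frac{M_ns_n\otimes M_ns_n}{\langle M_ns_n,s_n\rangle}+\frac{y_n\otimes y_n}{\langle y_n,s_n\rangle},\tag{4.1}$$

where $(y\otimes y)u=\langle y,u\rangle y$. The standard inequality

$$\|y_n\|^2\le L\langle y_n,s_n\rangle\tag{4.2}$$

holds in any Banach space. Indeed, $F=f-\langle g_n,\cdot\rangle$ is minimized at $x_n$, so $F(x_n)\le F(x_{n+1})-\|y_n\|^2/(2L)$. Adding the same inequality with $n$ and $n+1$ interchanged gives (4.2).

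If a denominator in (4.1) vanishes, so does its numerator, and that term is omitted. The update preserves nonnegativity by the Cauchy–Schwarz inequality.

**Lemma 4.1.** If $M_0$ is nonnegative and (4.1) is used, then for every $z\in\Omega$

$$\sum_{n<N}\kappa_n(z)\le(\|M_0\|+NL)D^2 .$$

*Proof.* Put $u_n=z-x_n$ and $P_n=\langle M_nu_n,u_n\rangle\ge0$. Let $\tilde M_n$ consist of the first two terms on the right of (4.1). Then $\tilde M_ns_n=0$, and hence

$$\langle\tilde M_nu_{n+1},u_{n+1}\rangle=\langle\tilde M_nu_n,u_n\rangle=P_n-\kappa_n(z).$$

By (4.2), the last term of (4.1) contributes at most $LD^2$ to $P_{n+1}$. Thus $P_{n+1}\le P_n-\kappa_n(z)+LD^2$, and summation completes the proof. QED

**Remark 4.1.** The number $P_n$ takes the place of the trace in Powell's argument [7], and it requires no inner product. Related bounds on the added rank one term are used by Xie [12] for unconstrained nonsmooth problems.

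**Theorem 4.1.** Let $\Omega$ be a bounded convex subset of a Banach space $X$, and let $f$ be convex with $L$-Lipschitz derivative on $X$. For any nonnegative $M_0$, the (GS) with the update (4.1) satisfies

$$r_N\le\max\left\{\left(\frac{2AD^4(L+\|M_0\|/N)^2}{\delta^2N}\right)^{1/3},\ \frac{8A}{\delta^2N}\right\}=O(N^{-1/3}).$$

*Proof.* Use Lemma 4.1 in (2.6) with $z_n=z$, and let $f(z)\to\inf_\Omega f$. QED

Powell's damped update [10] replaces $y_n$ in (4.1) by

$$\tilde y_n=\theta_ny_n+(1-\theta_n)M_ns_n ,$$

where $\theta_n$ is the largest number in $[0,1]$ with $\langle\tilde y_n,s_n\rangle\ge\frac15\langle M_ns_n,s_n\rangle$. Convexity gives $\theta_n\ge\frac45$. The following comparison result adapts the trace and determinant argument of [7], [8], [9].

**Theorem 4.2.** Let $f$ and $\Omega$ be as in Theorem 4.1, with $X$ a Hilbert space. Let $M_0=\lambda I$ with $\lambda>0$, and use the damped update. Put $\bar L=\max\{L,\lambda\}$ and $\delta_0=\min\{\delta,\frac15\}$. Then

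$$r_N\le\frac{2e\bar L\max\{\bar LD^2,r_0\}}{\delta\delta_0\lambda N}.$$

*Proof.* Assume $r_N>0$. Each $M_n/\lambda$ is a positive definite finite rank perturbation of $I$. With $\gamma=\lambda/\bar L\le1$, define

$$\psi_n=\gamma\operatorname{tr}(M_n/\lambda-I)-\log\det(M_n/\lambda),\qquad\nu_n=\|M_nd_n\|^2/q_n .$$

An eigenvalue $b$ of $M_N/\lambda$ contributes $\gamma(b-1)-\log b$ to $\psi_N$. This is nonnegative if $b\le1$ and is always at least $\log\gamma$. At most $N$ eigenvalues exceed $1$, because each update adds one positive rank one term. Hence $\psi_N\ge N\log\gamma$, while $\psi_0=0$.

By (4.2) and the Cauchy–Schwarz inequality,

$$\|\tilde y_n\|^2\le\big(\theta_nL+(1-\theta_n)\nu_n\big)\langle\tilde y_n,s_n\rangle .$$

It follows that $\operatorname{tr}(M_{n+1}-M_n)\le\theta_n(L-\nu_n)\le L-\frac45\nu_n$.

The update multiplies the determinant by $\langle\tilde y_n,s_n\rangle/(\omega_n^2q_n)$, and this factor is at least $\delta_0/\omega_n$. For $\omega_n=1$ this follows from the damping. For $\omega_n<1$, convexity and Goldstein's rule give

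$$\langle\tilde y_n,s_n\rangle\ge\langle y_n,s_n\rangle\ge f(x_{n+1})-f(x_n)+\omega_n\Delta_n\ge\delta\omega_nq_n .$$

Put $w_n=\omega_n\exp(-4\nu_n/(5\bar L))$. Then $\psi_{n+1}-\psi_n\le\log(ew_n/\delta_0)$. The geometric mean of $w_0,\dots,w_{N-1}$, and hence their arithmetic mean, is therefore at least $\gamma\delta_0/e$.

Take $z\in\Omega$ with $f(z)<f(x_N)$. Put $\rho_n=f(x_n)-f(z)$ and $E=2\max\{\bar LD^2,r_0\}$. Then

$$\kappa_n(z)+2\rho_n\le\nu_nD^2+2r_0\le E\exp(4\nu_n/(5\bar L)).$$

By (2.3) and (2.4), $1/\rho_{n+1}-1/\rho_n\ge\delta w_n/E$. Thus $1/\rho_N\ge N\delta\gamma\delta_0/(eE)$, and one lets $f(z)\to\inf_\Omega f$. QED

## 5. A Lower Bound for the BFGS Method

The operators in Section 3 were chosen freely. It will now be shown that the BFGS formula, started from the identity, can generate operators that are equally bad.

**Theorem 5.1.** There are absolute constants $L_*$ and $D_*$, and for each $\delta\in(0,\frac12)$ a constant $c>0$, with the following property. For every $N\ge1$ there exist

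- a Euclidean space of dimension $O(N)$,
- a polytope $\Omega$ of diameter at most $D_*$,
- a convex $f$ with $L_*$-Lipschitz gradient on the whole space, and
- a run of the (GS) with $M_0=I$, the update (4.1), and $r_0\le D_*$,

such that the first $N$ subproblems have unique solutions and

$$r_N\ge cN^{-1/3}.$$

Either one of the following can be arranged in addition.

(a) For each $n<N$, the point $x_{n+1}$ minimizes $f$ on the segment $[x_n,\hat x_n]$.

(b) The function $f$ is strongly convex, with a modulus depending on $N$. Thus all $M_n$ are positive definite and no term of (4.1) is omitted for $n<N$.

The trajectory is prescribed first and $f$ is fitted to it afterwards, as in the nonconvex examples of Dai [13] and Mascarenhas [14]. The first step creates a null direction of the operator. Every later update passes this null direction to a new coordinate, so that the search directions stay long while the decrease stays small. The proof follows three lemmas.

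Below, $C$ denotes absolute constants, which may change from line to line. Let $m\ge2000$ be an integer, and put $\varepsilon=\varepsilon_0/m$. The number $\varepsilon_0\in(0,\min\{\delta,\frac1{80}\}]$ will be fixed in Lemma 5.3, independently of $m$.

**The space.** Let $J=m+m^3$, and let $X=\mathbb R^J$ have basis $v_1,\dots,v_J$ and dual basis $v_j^*$. Divide the indices into consecutive *segments* $I_0,\dots,I_m$. The segment $I_0$ has length $m$. The others, called *blocks*, have length $m^2$. Put

$$p_j=\min\{j+1000,m\},\qquad\eta_j=1/p_j,\qquad R_{ij}=\begin{cases}1/m&\text{if }i,j\text{ lie in the same block},\\0&\text{otherwise.}\end{cases}$$

Then $\eta_j=1/m$ on the blocks, and

$$\frac1m\le\eta_{j+1}\le\eta_j\le\min\{2\eta_{j+1},10^{-3}\},\qquad\sum_{j\in I_b}\eta_j\le m,\qquad\sum_{j\in I_b}\eta_j^2\le1\quad(0\le b\le m).\tag{5.1}$$

Let $\eta=\sum\eta_jv_j^*$. Operators will be written as symmetric bilinear forms. Define

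$$B_1(v_1,\cdot)=0,\qquad B_1(v_i,v_j)=\mathbf 1_{i=j}+R_{ij}+p_2\eta_i\eta_j\quad(i,j\ge2),\qquad B_0=B_1+\eta\otimes\eta .$$

Take $B_0$ as the inner product of $X$, so that it represents the identity operator. For $u=\sum u_jv_j$,

$$\|u\|^2=\sum_{j\ge2}u_j^2+\frac1m\sum_{b=1}^m\Big(\sum_{j\in I_b}u_j\Big)^2+p_2\Big(\sum_{j\ge2}\eta_ju_j\Big)^2+\Big(\sum_{j\ge1}\eta_ju_j\Big)^2 .$$

This norm has three properties.

(N1) One has $\|v_j\|\le2$. If $|u_j|\le\eta_j$ for all $j$, then $\|u\|\le Cm$. Both statements follow from (5.1).

(N2) Every functional $a$ satisfies $\|a\|^2\le C\sum_j\langle a,v_j\rangle^2$. Indeed, the last two terms of the norm give $|u_1|\le2p_1\|u\|$, so $\sum u_j^2\le C\|u\|^2$.

(N3) If $U$ is a union of blocks, then $\|\sum_{j\in U}\eta_jv_j^*\|\le1$. This follows from the second term of the norm by the Cauchy–Schwarz inequality.

**The trajectory.** For $1\le k<J$, put

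$$c_k=\sum_{j\ge k+2}(\eta_j+R_{k+1,j})v_j^*,\qquad h_k=1+\eta_{k+1}+R_{k+1,k+1}\in[1,2],$$

$$\lambda_k=\frac1{h_k}+p_{k+2}-p_{k+1}\in[\tfrac12,2],\qquad t_k=50\varepsilon\eta_k .$$

Start with $x_0=0$, $g_0=g_1=-\varepsilon\eta$, $d_0=\varepsilon p_1v_1$ and $\omega_0=1$. For $1\le k<J$, define recursively

$$d_k=v_k+2\varepsilon v_{k+1},\qquad\Delta_k=-\langle g_k,d_k\rangle,\qquad\omega_k=\frac{t_k^2}{\lambda_k\Delta_k},$$

$$y_k=\Delta_kv_k^*+(-1)^kt_kc_k,\qquad g_{k+1}=g_k+y_k .$$

Positivity of $\Delta_k$ is verified in (5.3). For $0\le k<J$, set $\hat x_k=x_k+d_k$ and $x_{k+1}=x_k+\omega_kd_k$. Finally, let

$$\Omega=\operatorname{conv}\{x_0,\hat x_0,\dots,\hat x_{J-1}\}.$$

Put $S_{kl}=\sum_{i=k}^{l-1}(-1)^it_ic_i$. For fixed $j$, the function $i\mapsto\langle c_i,v_j\rangle/\eta_j$ is a sum of at most two indicator functions of intervals. Since $t_i$ is nonincreasing, the alternating series estimate gives

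$$|\langle S_{kl},v_j\rangle|\le2t_k\eta_j\le0.1\,\varepsilon\eta_j .\tag{5.2}$$

For $j\ge k\ge1$ one has $\langle g_k,v_j\rangle=-\varepsilon\eta_j+\langle S_{1k},v_j\rangle$. Hence, for $i,j\ge k\ge1$,

$$0.9\,\varepsilon\eta_j\le-\langle g_k,v_j\rangle\le1.1\,\varepsilon\eta_j,\qquad0.9\,\varepsilon\eta_i\le-\langle g_k,d_i\rangle\le1.2\,\varepsilon\eta_i .\tag{5.3}$$

In particular, for $1\le k<J$,

$$0<\omega_k\le6000\,\varepsilon\eta_k<\delta,\qquad\omega_k\Delta_k\ge t_k^2/2 .\tag{5.4}$$

For $1\le i<k$, the coefficient of $v_i^*$ in the gradient does not change after step $i$. Therefore

$$\langle g_k,v_i\rangle=-2\varepsilon\langle g_i,v_{i+1}\rangle\in[0,\,2.2\,\varepsilon^2\eta_i].$$

Together with $\langle y_i,d_i\rangle=\Delta_i$, this gives

$$\langle g_{i+1},d_i\rangle=0,\qquad0\le\langle g_k,d_i\rangle\le3\varepsilon^2\eta_i\qquad(1\le i<k\le J).\tag{5.5}$$

By (5.4), every $x_k$ lies in $\Omega$, and its $j$th coordinate lies in $[0,C\varepsilon\eta_j]$. Property (N1) now shows that $\operatorname{diam}\Omega\le C$.

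**Lemma 5.1.** There is a convex $f$ on $X$, with $C$-Lipschitz gradient, such that $f'(x_k)=g_k$ for $0\le k\le J$ and

$$f(x_0)-f(x_1)=\varepsilon^2,\qquad f(x_k)-f(x_{k+1})=\tfrac12\omega_k\Delta_k\quad(1\le k<J).\tag{5.6}$$

*Proof.* Choose numbers $f_k$ with the differences in (5.6), and put

$$E_{lk}=f_l-f_k-\langle g_k,x_l-x_k\rangle .$$

The interpolation theorem of Taylor, Hendrickx and Glineur [15] states that finitely many triples $(x_k,g_k,f_k)$ in a Euclidean space come from a convex function with $L$-Lipschitz gradient if and only if $E_{lk}\ge\|g_l-g_k\|^2/(2L)$ for all $k,l$.

Let $1\le k<l\le J$ and $\Pi=\sum_{i=k}^{l-1}\omega_i\Delta_i$. By (5.3), $-\langle g_k,d_i\rangle\ge\frac34\Delta_i$ for $i\ge k$. With (5.5), this gives

$$E_{lk}=\sum_{i=k}^{l-1}\omega_i\left(-\langle g_k,d_i\rangle-\tfrac12\Delta_i\right)\ge\frac\Pi4,\qquad E_{kl}=\sum_{i=k}^{l-1}\omega_i\left(\tfrac12\Delta_i+\langle g_l,d_i\rangle\right)\ge\frac\Pi2 .$$

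Next, $g_l-g_k=\sum_{i=k}^{l-1}\Delta_iv_i^*+S_{kl}$. Let $I$ be the segment containing $l$. On the blocks after $I$, the functional $S_{kl}$ equals $\eta$ times the scalar $\sum_{i=k}^{l-1}(-1)^it_i$. By (N3), this part has norm at most $t_k$. The remaining part is supported on $\{k,\dots,l-1\}\cup I$. Using (N2), (5.1) and (5.2), one obtains

$$\|S_{kl}\|^2\le Ct_k^2\Big(1+\sum_{j=k}^{l-1}\eta_j^2\Big)\le C\sum_{i=k}^{l-1}t_i^2,$$

where the last step uses $t_k\eta_j\le t_j$. Since $\Delta_i\le t_i$, (N2) and (5.4) give $\|g_l-g_k\|^2\le C\Pi$. This settles all pairs of positive indices.

The indices $0$ and $1$ have the same gradient and the same supporting affine function. Thus $E_{01}=0$ and $E_{l0}=E_{l1}$. For $l\ge2$,

$$E_{0l}=E_{1l}+\langle g_l-g_1,d_0\rangle=E_{1l}+\varepsilon p_1\Delta_1\ge E_{1l}.$$

The remaining inequalities follow. QED

Since $B_0(d_0,\cdot)=\varepsilon\eta=-g_0$ and $y_0=g_1-g_0=0$, formula (4.1) carries $B_0$ into $B_1$. Let $B_2,B_3,\dots$ be the subsequent updates along the prescribed trajectory.

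**Lemma 5.2.** For $1\le k<J$,

$$B_k(v_k,\cdot)=0,\qquad B_k(v_i,v_j)=\mathbf 1_{i=j}+R_{ij}+p_{k+1}\eta_i\eta_j\quad(i,j>k).\tag{5.7}$$

Moreover, the numbers $\phi_{ik}=|B_k(v_i,v_{k+1})|/\eta_{k+1}$, $1\le i\le k$, satisfy

$$\phi_{ik}\le0.1,\qquad\sum_{i\le k}\eta_i\phi_{ik}\le Cm .\tag{5.8}$$

*Proof.* Formula (5.7) holds for $k=1$. Suppose it holds for $k$, and put $a=B_k(v_{k+1},\cdot)$. Then

$$B_k(d_k,\cdot)=2\varepsilon a,\qquad\langle a,v_k\rangle=0,\qquad\langle a,v_{k+1}\rangle=h_k,$$

and $a$ agrees with $c_k$ on $v_j$ for $j\ge k+2$. The update is therefore

$$B_{k+1}=B_k-\frac{a\otimes a}{h_k}+\frac{y_k\otimes y_k}{\omega_k\Delta_k}.\tag{5.9}$$

Since $\langle y_k,v_{k+1}\rangle=0$, this form annihilates $v_{k+1}$. On the span of the $v_j$ with $j\ge k+2$,

$$B_{k+1}-B_k=(\lambda_k-1/h_k)\,c_k\otimes c_k=(p_{k+2}-p_{k+1})\,c_k\otimes c_k .$$

If $p_{k+2}\ne p_{k+1}$, then $k+1\in I_0$, and $c_k=\eta$ on that span. This proves (5.7).

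For (5.8), note that $\phi_{kk}=0$, and fix $i$. It will be shown that for each $k>i$ there are numbers $\phi,\chi$ with $0\le\phi\le2\chi$ such that, for $j>k$,

$$(-1)^iB_k(v_i,v_j)=\begin{cases}\phi\,\eta_j&\text{if }j\text{ lies in the segment of }k+1,\\\chi\,\eta_j&\text{otherwise.}\end{cases}\tag{5.10}$$

Here $\phi=\chi$ unless $k$ and $k+1$ lie in the same block. In particular, $\phi=\phi_{ik}$.

For $k=i+1$, formula (5.9) makes the left side of (5.10) equal to $\chi\langle c_i,v_j\rangle$, where

$$\chi=t_i/\omega_i=\lambda_i\Delta_i/t_i\le0.05 .$$

This has the required form.

For $k>i$ one has $\langle y_k,v_i\rangle=0$. The next update therefore subtracts $\tau\phi\,c_k$ from the row (5.10), where $\tau=\eta_{k+1}/h_k$. Thus $\chi$ becomes $\chi-\tau\phi$. There are two cases.

- If $k+1\in I_0$, the equality $\phi=\chi$ persists.
- If $k+1$ lies in a block, $\phi$ becomes $(1-2\tau)\phi$, so $2\chi-\phi$ is unchanged. After the last index of the block, $\phi$ is reset to the new $\chi$.

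This proves (5.10) and shows that $\chi$ is nonincreasing.

A complete passage through a block begins with $\phi=\chi$ and has $2\tau\ge1/m$ throughout. It therefore multiplies $\chi$ by at most

$$\tfrac12\left(1+(1-1/m)^{m^2}\right)\le\tfrac34 .$$

Hence $\phi_{ik}\le0.1\,(3/4)^b$, where $b$ is the number of blocks contained in $\{i+2,\dots,k\}$. Summing segment by segment and using (5.1) gives (5.8). QED

**Lemma 5.3.** Suppose $\varepsilon_0$ is below a suitable absolute constant. Then, for $0\le k<J$, the point $\hat x_k$ is the unique solution of (1.1b) with data $x_k$, $g_k$, $B_k$.

*Proof.* The point $\hat x_0$ is the unconstrained minimizer of a positive definite model.

Fix $k\ge1$. The derivative of the model at $\hat x_k$ is

$$\hat g=g_k+2\varepsilon B_k(v_{k+1},\cdot).$$

By convexity of the model, it suffices to prove

$$\langle\hat g,w-\hat x_k\rangle>0\qquad\text{for }w=x_0\text{ and for }w=\hat x_j,\ j\ne k.\tag{5.11}$$

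Put $\mu_i=\langle\hat g,d_i\rangle$, and note that $\varepsilon\le\varepsilon_0\eta_k$.

For $j>k$, (5.7) gives $B_k(v_{k+1},v_j)\ge\eta_j$, so $\langle\hat g,v_j\rangle>0$ by (5.3). Hence $\mu_i>0$ for $i>k$. Also,

$$\mu_k=-\Delta_k+4\varepsilon^2h_k\le-0.8\,\varepsilon\eta_k .$$

Consequently, for $j>k$,

$$\langle\hat g,\hat x_j-\hat x_k\rangle=\mu_j-(1-\omega_k)\mu_k+\sum_{k<i<j}\omega_i\mu_i>0 .$$

For $1\le i<k$, Lemma 5.2 gives

$$|\mu_i-\langle g_k,d_i\rangle|\le2\varepsilon\eta_k(\phi_{ik}+2\varepsilon\phi_{i+1,k})\le0.3\,\varepsilon\eta_k .$$

Thus $\mu_i\ge-0.3\,\varepsilon\eta_k$ by (5.5). From (5.1), (5.4), (5.5) and (5.8),

$$\sum_{i=1}^{k-1}\omega_i|\mu_i|\le C\varepsilon^3m+C\varepsilon^2m\,\eta_k\le C\varepsilon_0\,\varepsilon\eta_k .$$

Furthermore $|\langle\hat g,v_1\rangle|\le\varepsilon$, so $|\mu_0|\le p_1\varepsilon^2\le C\varepsilon_0\,\varepsilon\eta_k$. Fix $\varepsilon_0$ so small that these bounds imply

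$$\sum_{i=0}^{k-1}\omega_i|\mu_i|\le0.1\,\varepsilon\eta_k .$$

For $0\le j<k$ it follows that

$$\langle\hat g,\hat x_j-\hat x_k\rangle=\mu_j-\mu_k-\sum_{i=j}^{k-1}\omega_i\mu_i\ge0.4\,\varepsilon\eta_k .$$

Likewise $\langle\hat g,x_0-\hat x_k\rangle=-\mu_k-\sum_{i<k}\omega_i\mu_i\ge0.7\,\varepsilon\eta_k$. QED

*Proof of Theorem 5.1.* Take $f$ from Lemma 5.1. At the first step $\Gamma_0(1)=1$, so Goldstein's rule selects $\omega_0=1$. This step minimizes $f$ on $[x_0,\hat x_0]$ because $\langle g_1,d_0\rangle<0$.

For $1\le k<J$, (5.5) shows that $x_{k+1}$ minimizes $f$ on $[x_k,\hat x_k]$. By (5.6) and (5.4),

$$\Gamma_k(\omega_k)=\tfrac12,\qquad\Gamma_k(1)\le\omega_k/2<\delta .\tag{5.12}$$

The steps are therefore admissible. By Lemmas 5.2 and 5.3, the prescribed trajectory is a run of the (GS) with the BFGS update and $M_0=I$. Since $\|g_0\|\le\varepsilon\le1$, one has $r_0\le\operatorname{diam}\Omega$.

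Given $N$, choose $m=\max\{2000,\lceil(2N)^{1/3}\rceil\}$. Then $J=O(N)$, $J-N\ge m^3/2$ and $m\le2000N^{1/3}$. By (5.4) and (5.6),

$$r_N\ge f(x_N)-f(x_J)\ge\frac{m^3}2\cdot\frac14\left(\frac{50\varepsilon}m\right)^2\ge\frac{300\,\varepsilon_0^2}m\ge0.15\,\varepsilon_0^2N^{-1/3}.\tag{5.13}$$

This proves the theorem with alternative (a).

For (b), replace $f$ by $f+\frac\sigma2\|\cdot\|^2$ with $0<\sigma\le1$, and retain all the points and step lengths. The first subproblem is unchanged because $x_0=0$. The first updated form becomes $B_1+\sigma\,\eta\otimes\eta$.

For $1\le k<J$, both denominators in the original update are positive. By induction, the finitely many perturbed gradients and forms tend to $g_k$ and $B_k$ as $\sigma\to0$. For small $\sigma$, the strict inequalities (5.11) therefore persist. So do the inequalities $\Gamma_0(1)>\delta$, $\Gamma_k(1)<\delta$ and $\delta<\Gamma_k(\omega_k)<1-\delta$.

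The same points thus form a run for the perturbed function. Strong convexity gives $\langle y_k,s_k\rangle>0$, so all the operators are positive definite. For small $\sigma$, the final bound in (5.13) holds with $0.1$ in place of $0.15$. QED

**Remark 5.1.** The operators in this example admit no bound in terms of $L$, $D$ and $\|M_0\|$. For $u=m^{-2}\sum_{j>m}v_j$, property (N1) gives $\|u\|\le C$, whereas (5.7) gives $B_m(u,u)\ge m$. Theorem 4.1 therefore cannot be obtained by verifying (1.2) with a constant depending only on these data.

**Remark 5.2.** The problem in Theorem 5.1 depends on $N$. No lower bound is asserted for BFGS in a fixed dimension or on a single fixed problem. On the problems constructed, Theorem 4.2 gives $r_N=O(N^{-1})$ for the damped update with a constant depending only on $\delta$. Damping thus reduces the worst-case number of iterations needed for accuracy $\epsilon$ from order $\epsilon^{-3}$ to at most order $\epsilon^{-1}$.
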